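# A SHORT PROOF OF STRONG CONVERGENCE FOR THE ANCHORED METHOD OF ALTERNATING RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Boikanyo and Moroşanu: for two maximal monotone operators with a common zero in a real Hilbert space, the anchored method of alternating resolvents converges strongly to the common zero nearest to the anchor. We assume that the anchor weights tend to zero and have a divergent sum, that the resolvent parameters stay away from zero, and that the errors satisfy one condition implied by each of the fourteen in the original theorem. The proof examines the iteration at an index where the distance to the limit, plus a cumulative penalty, is largest. It needs no convergence lemma for real sequences, no division into cases, and no comparison with an error-free iteration.

2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09.

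*Key words and phrases.* Alternating resolvents, maximal monotone operator, Halpern iteration, proximal point algorithm, computational errors.

## 1. Introduction

Suppose that two closed convex subsets $K_1,K_2$ of a real Hilbert space $H$ intersect. A classical way of looking for a common point is to project onto them in turn. For subspaces the resulting sequence converges in norm, by a theorem of von Neumann. For general sets it converges weakly (Bregman [7]), and norm convergence can fail (Hundal [11]).

The projection onto a closed convex set is the resolvent of its normal cone. The feasibility problem is therefore an instance of the problem

$$\text{find } x\in F:=A^{-1}(0)\cap B^{-1}(0), \tag{1}$$

where $A$ and $B$ are maximal monotone operators, and the projections are then replaced by the resolvents $J^A_\beta:=(I+\beta A)^{-1}$ and $J^B_\mu:=(I+\mu B)^{-1}$; see [4]. To obtain strong convergence, Boikanyo and Moroşanu [5] move each iterate towards an anchor $u\in H$, in the manner of Halpern [9]. Starting from $x_0\in H$, they set

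$$x_{2n+1}=J^A_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_{2n}+e_n\big),\qquad n\ge0, \tag{2}$$

$$x_{2n}=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)x_{2n-1}+e_n'\big),\qquad n\ge1, \tag{3}$$

where $\alpha_n,\lambda_n\in(0,1)$, $\beta_n,\mu_n>0$, and $e_n,e_n'$ are errors. Their main result [5, Theorem 8] is that $(x_n)$ converges strongly to the point of $F$ nearest to $u$ under the following assumptions:

- $F\neq\emptyset$;
- $\alpha_n,\lambda_n\to0$ and $\sum(\alpha_n+\lambda_n)=\infty$;
- $(\beta_n)$ and $(\mu_n)$ are bounded away from zero, with $\beta_{n+1}/\beta_n\to1$ and $\mu_{n+1}/\mu_n\to1$;
- the errors satisfy one of fourteen conditions, listed in Remark 6 below.

The proof in [5] uses the resolvent identity, reflected resolvents, Suzuki's lemma [15] and an extension of Xu's lemma [17]. The same authors later removed the two ratio conditions [6], using Maingé's lemma [13] and a division into cases. Both papers first treat the error-free iteration and then transfer the result to (2), (3); see Dinis and Pinto [8] for an account and a quantitative analysis of both proofs.

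The argument based on Maingé's lemma is the simplest earlier one known to us. One first proves that the iterates are bounded. If their distance to the expected limit is eventually decreasing, one concludes by Xu's lemma. Otherwise one works along the indices supplied by Maingé's lemma. The errors then require another application of Xu's lemma. Variants and packaged forms of this reasoning on real sequences appear in [1, 10, 14] and [2, Lemma 3.1].

Our aim is to replace these steps by one choice of index. We add to the distance a penalty that tends to infinity, and we maximize the sum over the indices up to $N$. Because the penalty diverges, the maximizing index always tends to infinity with $N$, so there is no second case. Because the error norms are subtracted in the penalty, the errors are absorbed at that index. The resulting inequality also provides the only bound on the iterates that we need.

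The idea of controlling a whole sequence through indices at which it does not decrease is Maingé's, and penalizing a function before maximizing it is a familiar device from maximum principles. We have not seen the two combined in this way for Halpern-type iterations. As in [6], the ratio conditions are not needed.

## 2. Preliminary Results

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. An operator $A:D(A)\subset H\to2^H$ is *monotone* if $\langle y-y',a-a'\rangle\ge0$ whenever $a\in Ay$ and $a'\in Ay'$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

We use the following textbook facts (see [3]). Every bounded sequence in $H$ has a weakly convergent subsequence. If $A$ is maximal monotone and $\gamma>0$, then $J^A_\gamma$ is single-valued and defined on all of $H$, and $A^{-1}(0)$ is closed and convex. If $F\subset H$ is nonempty, closed and convex, then the point $P_Fu$ of $F$ nearest to $u$ satisfies

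$$\langle u-P_Fu,\,z-P_Fu\rangle\le0\qquad\text{for all }z\in F. \tag{4}$$

The first lemma is also standard.

**Lemma 1.** *If $A$ is maximal monotone, $a_j\in Ay_j$, $y_j\rightharpoonup z$ and $a_j\to0$, then $0\in Az$.*

*Proof.* Whenever $a\in Ay$, we have $0\le\langle y_j-y,a_j-a\rangle\to\langle z-y,0-a\rangle$. Maximality gives $0\in Az$. □

Given weights $t_k\in[0,1]$ and errors $f_k\in H$, $k\ge0$, we consider the following condition.

**(E)** *For every $\varepsilon>0$ there is an index $m$ such that*

$$\sum_{k=i}^{j-1}\|f_k\|\le\varepsilon\Big(1+\sum_{k=i}^{j-1}t_k\Big)\qquad\text{whenever } j\ge i\ge m.$$

Taking $j=i+1$ gives $\|f_k\|\le2\varepsilon$ for $k\ge m$. In particular, (E) implies $f_k\to0$. The next lemma serves only to check that the error conditions of [5] imply (E).

**Lemma 2.** *Suppose that $\|f_k\|\le d_k+\delta_k(t_{k-1}+t_k+t_{k+1})$ for $k\ge1$, where $d_k,\delta_k\ge0$, $\sum d_k<\infty$ and $\delta_k\to0$. Then* (E) *holds.*

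*Proof.* Choose $m\ge1$ such that $\sum_{k\ge m}d_k\le\varepsilon/3$ and $\delta_k\le\varepsilon/3$ for $k\ge m$. For $j\ge i\ge m$,

$$\sum_{k=i}^{j-1}\|f_k\|\le\frac\varepsilon3+\frac\varepsilon3\Big(t_{i-1}+t_j+3\sum_{k=i}^{j-1}t_k\Big)\le\varepsilon\Big(1+\sum_{k=i}^{j-1}t_k\Big).\qquad\square$$

*Remark* 3. Conditions of the form (E) are known in stochastic approximation; see Kulkarni and Horn [12] and also [16]. No result from that theory is used here.

## 3. Main Results

It is convenient to write the two half-steps as a single recursion. Put $A_k:=A$ for even $k$ and $A_k:=B$ for odd $k$, and consider

$$x_{k+1}=J^{A_k}_{\gamma_k}w_k,\qquad w_k:=t_ku+(1-t_k)x_k+f_k,\qquad k\ge0. \tag{5}$$

**Theorem 4.** *Let $A$ and $B$ be maximal monotone operators in $H$ with $F:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Given $x_0,u\in H$, define $(x_k)$ by (5), where $t_k\in(0,1]$, $\gamma_k>0$ and $f_k\in H$. Suppose that $t_k\to0$, $\sum t_k=\infty$, $\inf_k\gamma_k>0$, and that* (E) *holds. Then $x_k\to P_Fu$.*

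*Proof.* Moving the origin to $P_Fu$ preserves the form of (5), so we may assume that $P_Fu=0$. By the definition of the resolvent,

$$\gamma_k^{-1}(w_k-x_{k+1})\in A_kx_{k+1}. \tag{6}$$

Since $0\in A_k0$, monotonicity gives the two equivalent inequalities

$$\|x_{k+1}\|^2\le\langle w_k,x_{k+1}\rangle,\qquad \|w_k-x_{k+1}\|^2\le\|w_k\|^2-\|x_{k+1}\|^2. \tag{7}$$

Fix $\varepsilon>0$, take $m$ from (E), and define the penalty

$$S_j:=\sum_{k=m}^{j-1}\big(2\varepsilon t_k-\|f_k\|\big),\qquad j\ge m.$$

By (E), $S_j-S_i\ge\varepsilon\sum_{k=i}^{j-1}t_k-\varepsilon$ for $j\ge i\ge m$. In particular, $S_j\to\infty$. For each $N\ge m$,

$$\text{choose } n=n(N)\in\{m,\dots,N\}\ \text{ that maximizes }\ \|x_n\|+S_n .$$

From now on $n$ stands for $n(N)$, and limits are taken as $N\to\infty$. Since $\|x_n\|+S_n\ge S_N\to\infty$, we have $n\to\infty$, so we may suppose that $n\ge m+2$. Comparing the index $n$ with $N$, $n-1$ and $n-2$ gives

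$$\|x_N\|\le\|x_n\|+\varepsilon, \tag{8}$$

$$\|x_{n-1}\|\le\|x_n\|+2\varepsilon t_{n-1}-\|f_{n-1}\|, \tag{9}$$

$$\|x_{n-2}\|\le\|x_n\|+2\varepsilon(t_{n-2}+t_{n-1}). \tag{10}$$

Write $t=t_{n-1}$. The first inequality in (7), followed by (9) and $\|f_{n-1}\|\le2\varepsilon$, yields

$$\begin{aligned}\|x_n\|^2&\le t\langle u,x_n\rangle+\big((1-t)\|x_{n-1}\|+\|f_{n-1}\|\big)\|x_n\|\\ &\le t\langle u,x_n\rangle+\big((1-t)\|x_n\|+4\varepsilon t\big)\|x_n\|.\end{aligned}$$

Subtracting $(1-t)\|x_n\|^2$ and dividing by $t$, we obtain

$$\|x_n\|^2\le\langle u,x_n\rangle+4\varepsilon\|x_n\|. \tag{11}$$

Thus $\|x_n\|\le\|u\|+4\varepsilon$. By (9) and (10), $x_{n-1}$ and $x_{n-2}$ also remain bounded. Hence $w_k-x_k=t_k(u-x_k)+f_k\to0$ for $k=n-2$ and $k=n-1$. Adding the second inequality in (7) for these two values of $k$, and using (10), we get

$$\|w_{n-2}-x_{n-1}\|^2+\|w_{n-1}-x_n\|^2\le\|x_{n-2}\|^2-\|x_n\|^2+o(1)\le o(1). \tag{12}$$

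In particular, $x_n-x_{n-1}=(x_n-w_{n-1})+(w_{n-1}-x_{n-1})\to0$.

Let $L:=\limsup_{N\to\infty}\|x_n\|$. Pass to a subsequence of the $N$'s along which $\|x_n\|\to L$, $x_n\rightharpoonup z$, and $n$ has constant parity. Then $x_{n-1}\rightharpoonup z$ as well. By (6), (12) and $\inf_k\gamma_k>0$, the sets $A_{n-1}x_n$ and $A_{n-2}x_{n-1}$ contain elements tending to zero. One of these two operators is $A$ and the other is $B$, so $z\in F$ by Lemma 1.

Now (4) gives $\langle u,z\rangle\le0$, and (11) gives $L^2\le4\varepsilon L$. By (8), $\limsup_{N\to\infty}\|x_N\|\le L+\varepsilon\le5\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_N\to0$. □

The theorem of Boikanyo and Moroşanu now follows by relabelling the parameters.

**Theorem 5.** *Let $A$ and $B$ be maximal monotone operators in $H$ with $F:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$. Given $x_0,u\in H$, define $(x_n)$ by (2), (3), where $\alpha_n,\lambda_n\in(0,1)$ and $\beta_n,\mu_n>0$. Suppose that*

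(i) *$\alpha_n\to0$ and $\lambda_n\to0$;*

(ii) *$\sum\alpha_n=\infty$ or $\sum\lambda_n=\infty$;*

(iii) *$\inf_n\beta_n>0$ and $\inf_n\mu_n>0$;*

(iv) *$\sum\|e_n\|<\infty$ or $\|e_n\|/(\lambda_n+\alpha_n+\lambda_{n+1})\to0$;*

(v) *$\sum\|e'_n\|<\infty$ or $\|e'_n\|/(\alpha_{n-1}+\lambda_n+\alpha_n)\to0$.*

*Then $x_n\to P_Fu$.*

*Proof.* The scheme (2), (3) is (5) with

$$(t_{2n},\gamma_{2n},f_{2n})=(\alpha_n,\beta_n,e_n),\qquad(t_{2n-1},\gamma_{2n-1},f_{2n-1})=(\lambda_n,\mu_n,e'_n).$$

Conditions (i)–(iii) give $t_k\to0$, $\sum t_k=\infty$ and $\inf_k\gamma_k>0$. Conditions (iv) and (v) say that, along the even indices and along the odd indices respectively, $\|f_k\|$ is summable or is $o(t_{k-1}+t_k+t_{k+1})$. So (E) holds by Lemma 2, and Theorem 4 applies. □

*Remark* 6. The table lists the conditions (a)–(n) of [5, Theorem 8]. Rows give the assumption on $\|e_n\|$, and columns give the assumption on $\|e'_n\|$.

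| | summable | $o(\alpha_n)$ | $o(\lambda_n)$ | $o(\alpha_{n-1})$ |
|---|---|---|---|---|
| summable | (a) | (b) | (c) | (m) |
| $o(\alpha_n)$ | (d) | (f) | (g) | (j) |
| $o(\lambda_n)$ | (e) | (h) | (i) | – |
| $o(\lambda_{n+1})$ | (n) | – | (l) | (k) |

Every row implies (iv) and every column implies (v). Theorem 5 therefore contains [5, Theorem 8] in full, together with its error-free version [5, Theorem 7].

*Remark* 7. In Theorem 4, (E) cannot be replaced by a weaker condition on the norms of the errors. Given numbers $c_k\ge0$, take $H=\mathbb R$, $A=B=0$, $u=x_0=0$ and $f_k=c_k$. Then $x_{k+1}=(1-t_k)x_k+c_k\ge0$, and

$$\sum_{k=i}^{j-1}c_k=x_j-x_i+\sum_{k=i}^{j-1}t_kx_k\le\Big(\sup_{k\ge i}x_k\Big)\Big(1+\sum_{k=i}^{j-1}t_k\Big).$$

Thus $x_k\to P_Fu=0$ forces (E).

*Remark* 8. Theorem 4 remains true for $t_k\in[0,1]$, which covers the choice $\lambda_n\equiv0$ mentioned in [5, Remark 9]. Positivity was used only to divide by $t_{n-1}$. If $n(N)$ is taken to be the smallest maximizer, then (9) is strict. This rules out $t_{n-1}=0$, since in that case (7) would give $\|x_n\|\le\|x_{n-1}\|+\|f_{n-1}\|$.
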